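# Minimax Cumulative Regret of Global Optimization for Every Convex Symmetric Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of global optimization when the objective lies in a known convex symmetric class of functions on an arbitrary domain. Lipschitz, Hölder, mixed-smoothness and kernel balls are examples. For every such class, we show that the minimax regret of deterministic algorithms equals, up to a factor $O(\log T)$, the cost of certifying the minimum of an objective that is already known. One variant of the Piyavskii–Shubert algorithm attains this bound for all classes, and the logarithm cannot be removed. We then determine how large the cumulative regret can be when the simple regret is $O(n^{-\alpha})$. The sharp answer is $T^{1/(1+\alpha)}$ for $\alpha\le1$, $T^{3/2-\alpha}$ for $1<\alpha<3/2$, $\log T$ for $\alpha=3/2$, and a constant beyond. For functions with bounded mixed derivatives, whose simple regret is nearly $1/n$ in every dimension, we show that polylogarithmic cumulative regret is possible exactly when the dimension is at most two. The characterization extends to bounded noise and to unknown regularity.

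## I. Introduction

When a system is tuned while it operates, every trial is paid for. The relevant measure of an optimizer is then the total excess loss of all its queries. A query can be informative and expensive at the same time, so this measure is harder to control than the quality of the final answer.

Let $\Theta$ be a nonempty set and let $f:\Theta\to\mathbb R$ be an unknown bounded objective. Write $f_*=\inf f$, and call $\Delta_f=f-f_*$ the *gap*. At time $t$, an algorithm chooses $x_t\in\Theta$ from its earlier observations and receives $f(x_t)$. Its cumulative and simple regrets are
$$R_T(f)=\sum_{t=1}^T\Delta_f(x_t),\qquad r_T(f)=\min_{t\le T}\Delta_f(x_t).$$

Gokcesu and Gokcesu [3] analyzed the cumulative regret of the Piyavskii–Shubert algorithm [1], [2] under a range of regularity conditions, mainly on an interval. Their work raises two general questions. Given a regularity condition on any domain, what is the least possible cumulative regret, and which algorithm attains it? How much harder is cumulative regret than simple regret? We answer both for all convex symmetric conditions.

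## II. Related works

Danilin [4] and Hansen, Jaumard and Lu [5] compared the number of Piyavskii–Shubert evaluations with the least number that certifies an approximate minimum of a univariate Lipschitz function. Multivariate bounds on certified Lipschitz optimization are given in [6]–[8]. These works count evaluations and do not charge for their losses.

Noiseless cumulative regret has been studied one family at a time. The bound of [3] for univariate $L$-Lipschitz functions is $O(L\log T)$. Ozaki and Liu [9] improved it to $2L$ and found the minimax order in every dimension. Singh [10] treated Besov balls. Iwazaki [11] obtained nearly optimal bounds for Matérn kernels, and Y. Liu [12] removed the logarithm at the critical smoothness. In these families, simple regret $n^{-\alpha}$ comes with cumulative regret $T^{\max(1-\alpha,0)}$, up to logarithms. We show that this pattern fails in general.

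For simple regret, a general theory is classical. Wasilkowski [13] and Novak [14] showed that optimization over a convex symmetric class is equivalent to uniform approximation from function values. Krieg [15] recently studied randomization in this setting. Novak and Ritter [16] applied sparse grids to global optimization. To our knowledge, no counterpart of the general theory was available for cumulative regret.

For finite classes, certificate-like quantities describe query complexity up to the logarithm of the class size [17], [18]. For unrestricted classes, bandit learnability can be undecidable [19]. Under stochastic noise, there is the decision-estimation framework of [23], and there are allocation programs that weigh information against regret [20]–[22]. Our algorithm shares with [22] the idea of solving such a program in phases with estimated gaps. The failure of optimism in the presence of costly informative actions is known from [21].

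We also borrow several tools. Bounding optimism by successive uncertainties is standard [24], and a square-root loss against linear approximation appears in [25]. The determinant argument of Section VI adapts those used for greedy bases and sampling numbers [26], [27], [15]. Our examples use polynomial secret sharing [28], the polynomial measurement matrices of [29], and tree-supported vectors like those in [30].

## III. Main results and contributions

Logarithms are in base 2. We describe a regularity condition by the set of functions that satisfy it.

**Definition 1.** A *regularity class* is a convex set $\mathcal F$ of real functions on $\Theta$ such that $\mathcal F=-\mathcal F$ and
$$0<B:=\sup_{f\in\mathcal F}\,(\sup f-\inf f)<\infty .$$
We write $R_T^*$ and $r_T^*$ for the minimax cumulative and simple regrets over $\mathcal F$ among deterministic algorithms, which may know $T$.

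Any ball of a seminorm with finite positive oscillation qualifies. No metric, dimension or compactness is assumed. The complexity measure is the following.

**Definition 2.** For $S=(s_1,\dots,s_n)\in\Theta^n$, let
$$P_S(x)=\sup\{h(x):h\in\mathcal F,\ h(s_1)=\dots=h(s_n)=0\}.$$
The *certificate cost* of $S$ for $f\in\mathcal F$ is
$$c(S,f)=\sum_{i=1}^n\Delta_f(s_i)+n\sup_{x\in\Theta}\big(P_S(x)-\Delta_f(x)\big).$$
Put $C_n(f)=\inf_{S\in\Theta^n}c(S,f)$ and $C_n=\sup_{f\in\mathcal F}C_n(f)$. Finally, put $\bar C_T=\max\{B,C_1,\dots,C_T\}$.

The first term of $c(S,f)$ is the regret of evaluating $S$. The second charges for the deepest minimum that could remain hidden afterwards. In $C_n(f)$, the tuple is chosen with full knowledge of $f$, so no learning is involved. Our main result is that learning costs only a logarithmic factor more.

**Result 1 (Minimax regret of every regularity class).** *For every regularity class and every $T$,*
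$$\tfrac12\,\bar C_T\le R_T^*\le600\,\bar C_T\log(2T).$$
*Algorithm 1 attains the upper bound without knowing $T$. There is a class with $\bar C_T\le16$ and $R_T^*\ge\lfloor\log T\rfloor$ for all $T$.*

The guarantee also holds for each objective separately, in the sense made precise in Theorem 1. Next we compare the two notions of regret. Define
$$\Phi_\alpha(T)=\begin{cases}T^{1/(1+\alpha)},&0<\alpha\le1,\\ T^{3/2-\alpha},&1<\alpha<3/2,\\ \log T,&\alpha=3/2,\\ 1,&\alpha>3/2.\end{cases}$$

**Result 2 (From simple to cumulative regret).** *If $r_n^*=O(n^{-\alpha})$, then $R_T^*=O(\Phi_\alpha(T))$. For every $\alpha>0$, some class with $r_n^*=O(n^{-\alpha})$ forces regret $\Omega(\Phi_\alpha(T))$, even for randomized algorithms. For $\alpha\ge1$, the traditional Piyavskii–Shubert algorithm attains the upper bound.*

The separation already occurs in a standard multivariate version of the Lipschitz class.

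**Result 3 (Bounded mixed derivatives).** *Consider the functions on $[0,1]^d$ whose partial derivatives of order at most one in each variable are bounded by one. Then $\sum_{n\le T}r_n^*$ is polylogarithmic in $T$ for every fixed $d$. For $d\le2$ we have $R_T^*=O(\log^4T)$. For $d\ge3$, every randomized algorithm has worst-case regret $\Omega\big(2^{\sqrt{\log T}/4}\big)$.*

We also show that the traditional algorithm is minimax optimal within a factor 22 for Lipschitz functions on every compact metric space. Finally, we extend Result 1 to bounded noise and to nested families of classes.

## IV. An algorithmic framework based on certificates

We first record what a certificate provides.

**Lemma 1.** *Let $S\in\Theta^n$ and $f\in\mathcal F$.*

*(a) If $\tilde f\in\mathcal F$ agrees with $f$ on $S$, then $|f-\tilde f|\le2P_S$.*

*(b) Both terms of $c(S,f)$ are nonnegative, and $P_S\le\Delta_f+c(S,f)/n$.*

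*(c) We have $c(S,f)=\sup_h\sum_i\Delta_{f-h}(s_i)$, where $h$ ranges over the members of $\mathcal F$ that vanish on $S$.*

*Proof.* For (a), both functions $\pm(f-\tilde f)/2$ belong to $\mathcal F$ and vanish on $S$. Part (b) follows from $P_S\ge0$ and $\inf\Delta_f=0$. For (c), note that
$$\Delta_{f-h}(s_i)=\Delta_f(s_i)+\sup_x\big(h(x)-\Delta_f(x)\big).$$
Sum over $i$ and take the supremum over $h$. ∎

The traditional algorithm queries the point where its lower bound on $f$ is lowest. Our variant instead selects the batch that would raise the lower bound most cheaply if its current estimate of $f$ were correct.

> **Algorithm 1 (Certificate algorithm).** Set $\lambda=1/48$. For phases $k=0,1,2,\dots$:
>
> 1. Choose any $f_k\in\mathcal F$ that agrees with all evaluations made so far.
> 2. Choose $S_k\in\Theta^{2^k}$ with $c(S_k,\lambda f_k)\le C_{2^k}(\lambda f_k)+2^{-k}B/400$.
> 3. Evaluate $f$ at the entries of $S_k$.

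**Remark 1.** Phase $k$ occupies the times $2^k,\dots,2^{k+1}-1$. The algorithm therefore uses only $\lfloor\log T\rfloor+1$ batches up to time $T$.

**Remark 2.** The factor $\lambda$ forces the remaining uncertainty at each point to be a small fraction of its estimated gap, up to an additive term. This makes errors in the estimated gaps contract from one phase to the next.

## V. Regret analysis of the certificate algorithm

### A. Upper and lower bounds

We begin with a single phase. The next lemma holds for any choice of the tuples $S_k\in\Theta^{2^k}$.

**Lemma 2.** *Let $f\in\mathcal F$ be the objective. Put $c_k=c(S_k,\lambda f_k)$, and define $E_0=B$ and $E_{k+1}=E_k/6+8c_k$. Then:*

*(a) $|\Delta_{f_k}-\Delta_f|\le\frac12\Delta_f+2^{-k}E_k$ on $\Theta$;*

*(b) the regret of phase $k$ is at most $96c_k+2E_k$;*

*(c) $C_{2^k}(\lambda f_k)\le3C_{2^k}(f/96)+E_k/24$.*

*Proof.* We prove (a) by induction. For $k=0$, both gaps lie in $[0,B]$. Suppose that (a) holds for $k$. Since $f_{k+1}$ agrees with $f$ on $S_k$, Lemma 1 gives
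$$|f_{k+1}-f|\le2P_{S_k}\le2\lambda\Delta_{f_k}+2^{1-k}c_k\le3\lambda\Delta_f+a,\tag{1}$$
where $a=2^{-k}(2\lambda E_k+2c_k)$. Hence
$$f_*+(1-3\lambda)\Delta_f-a\le f_{k+1}\le f_*+(1+3\lambda)\Delta_f+a.$$
Taking infima shows that $|\inf f_{k+1}-f_*|\le a$. Therefore $|\Delta_{f_{k+1}}-\Delta_f|\le3\lambda\Delta_f+2a$. Since $2a=2^{-(k+1)}E_{k+1}$, this proves (a).

By (a), $\Delta_f\le2\Delta_{f_k}+2^{1-k}E_k$. Sum this over $S_k$ and use $\lambda\sum_{s\in S_k}\Delta_{f_k}(s)\le c_k$ to obtain (b).

For (c), take any $S\in\Theta^{2^k}$. Applying (a) to each term of the cost gives
$$c(S,\lambda f_k)\le\frac{3\lambda}2\sum_{s\in S}\Delta_f(s)+2^k\sup_x\Big(P_S(x)-\frac\lambda2\Delta_f(x)\Big)+2\lambda E_k.$$
The supremum is nonnegative, so the right side is at most $3c(S,\lambda f/2)+E_k/24$. Take the infimum over $S$. ∎

**Theorem 1.** *Let $\mathcal F$ be a regularity class.*

*(a) For every $f\in\mathcal F$ and every $T$, Algorithm 1 satisfies*
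$$R_T(f)\le13B+576\sum_{k=0}^{\lfloor\log T\rfloor}C_{2^k}(f/96).$$

*(b) We have $R_T^*\ge\bar C_T/2$.*

*(c) Fix any deterministic algorithm and any $f\in\mathcal F$. Let $U_n(f)$ be the supremum of its regret at time $n$ over the members of $97\mathcal F$ that give the same first $n$ evaluations as $f$. Then $U_n(f)\ge96\,C_n(f/96)$.*

*Proof.* (a) Put $b_k=3C_{2^k}(f/96)+2^{-k}B/400$. Step 2 and Lemma 2(c) give $c_k\le b_k+E_k/24$. Consequently
$$E_{k+1}\le\tfrac12E_k+8b_k,\qquad\text{so}\qquad\sum_{k\le K}E_k\le2B+16\sum_{k\le K}b_k.$$
By Lemma 2(b), phase $k$ costs at most $96b_k+6E_k$. With $K=\lfloor\log T\rfloor$, the total is at most $12B+192\sum_{k\le K}b_k$, which implies the claim.

(b) The first query does not depend on $f$, and $\Delta_f(x_1)+\Delta_{-f}(x_1)=\sup f-\inf f$. Thus $R_T^*\ge B/2$.

Now fix $n\le T$ and $f\in\mathcal F$. Let $S$ consist of the first $n$ queries of an algorithm run on $f/2$. If $h\in\mathcal F$ vanishes on $S$, then $(f-h)/2\in\mathcal F$ produces the same first $n$ queries. By Lemma 1(c), the supremum of their regret over such $h$ is $c(S,f)/2\ge C_n(f)/2$.

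(c) Let $S$ consist of the first $n$ queries on $f$. Apply the same argument to the functions $f-96h=96(f/96-h)$, which lie in $97\mathcal F$. ∎

Parts (a) and (b) give the bounds in Result 1. They also show that if $R_n^*=O(n^\theta)$ with $\theta>0$, then Algorithm 1 has regret $O(T^\theta)$, with no logarithmic loss.

Parts (a) and (c) give $R_T(f)\le13B+6\sum_{k\le\log T}U_{2^k}(f)$ for Algorithm 1. On each objective, it therefore competes with the regret that any other algorithm can certify under a regularity bound that is a constant factor looser. The competitor may even be designed for that objective.

### B. Necessity of the logarithm

**Proposition 1.** *There is a regularity class with $\bar C_T\le16$ and $R_T^*\ge\lfloor\log T\rfloor$ for all $T$.*

*Proof.* Let $\Sigma_k$ be the probability simplex in $\mathbb R^{2^k+1}$, and let $\Theta=\prod_{k\ge1}\Sigma_k$. Let $\mathcal F$ consist of the functions
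$$f(x)=\sum_{k\ge1}2^{-k}\langle u_k,x^{(k)}\rangle,\qquad\|u_k\|_\infty\le1.$$
Here $B=2$, and each $f$ has a minimizer $x_*$. For $n<4$, repeating $x_*$ gives $C_n(f)\le6$.

For $n\ge4$, put $K=\lfloor\log n\rfloor-2$. For each $k\le K$ and each vertex $v$ of $\Sigma_k$, include in $S$ the point obtained from $x_*$ by replacing $x_*^{(k)}$ with $(1-\eta)x_*^{(k)}+\eta v$. This uses fewer than $n$ points. Fill the remaining entries with $x_*$.

If $h\in\mathcal F$ vanishes on $S$, then its first $K$ summands are constant, so $h(x)=h(x)-h(x_*)\le2^{1-K}\le16/n$. Letting $\eta\downarrow0$ gives $C_n(f)\le16$.

For the lower bound, fix an algorithm and start with all $u_k=0$. For $k=1,\dots,\lfloor\log T\rfloor$, run the algorithm on the current function for $2^k$ steps. Then choose $u_k$ orthogonal to the $k$th components of these $2^k$ queries, scaled so that $\|u_k\|_\infty=1$ and its least coordinate is $-1$.

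Neither this change nor any later one alters the first $2^k$ queries. The gap of the final function is the sum of the nonnegative gaps of its summands. The $k$th summand contributes $2^{-k}$ at each of the first $2^k$ queries, so each $k$ contributes at least one unit of regret. ∎

## VI. Regret analysis of the traditional Piyavskii–Shubert algorithm

For a general class, the traditional algorithm starts at any $x_1$. At time $t\ge2$, it queries a minimizer of the lower bounding function
$$F_t(x)=\inf\{\tilde f(x):\tilde f\in\mathcal F,\ \tilde f(x_s)=f(x_s)\text{ for all }s<t\}.$$
If no minimizer exists, it minimizes $F_t$ to within $2^{-t}B$.

### A. Optimizing over an arbitrary regularity class

Define the sampling numbers $g_0=B$ and $g_n=\inf_{S\in\Theta^n}\sup_xP_S(x)$. The following facts are classical [13], [14]. We include the short proof.

**Lemma 3.** *For every $S\in\Theta^n$ and $x\in\Theta$, there are coefficients $a_i(x)$ such that*
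$$\Big|h(x)-\sum_ia_i(x)h(s_i)\Big|\le P_S(x)\quad\text{for all }h\in\mathcal F.$$
*Moreover, $g_n\le r_n^*$, $r_{n+1}^*\le2g_n$, and $R_T^*\le nB+2Tg_n$.*

*Proof.* The function $y\mapsto\sup\{h(x):h\in\mathcal F,\ h|_S=y\}$ is finite and concave on the convex symmetric set $\mathcal F|_S$. The origin lies in the relative interior of this set, so there is a supergradient $a(x)$ at the origin. Its defining inequality, applied to $h$ and $-h$, is the first claim.

Let $S$ be the first $n$ queries of an algorithm run on the zero function. If $h\in\mathcal F$ vanishes on $S$, the run on $-h$ is identical and has simple regret $\sup h$. This gives $g_n\le r_n^*$.

For the other two bounds, evaluate a nearly optimal $S$. Then repeatedly query an approximate minimizer of $\sum_ia_i(x)f(s_i)$. ∎

Write $p_t=P_{(x_1,\dots,x_{t-1})}(x_t)$ for $t\ge2$. This quantity controls a single query.

**Lemma 4.** *The traditional algorithm satisfies $\Delta_f(x_t)\le2p_t+2^{-t}B$ for $t\ge2$.*

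*Proof.* Since $F_t\le f$, we have $F_t(x_t)\le f_*+2^{-t}B$. By Lemma 1(a), $f(x_t)-F_t(x_t)\le2p_t$. ∎

**Theorem 2.** *For every regularity class, the traditional algorithm satisfies*
$$R_T(f)\le62\sum_{n=0}^T\sqrt{n+1}\;g_n .$$

*Proof.* Arrange $p_2,\dots,p_T$ as $p_{(1)}\ge p_{(2)}\ge\cdots$. Fix $n$ and $0<\varepsilon<p_{(n)}$. There are times $2\le t_1<\dots<t_n$ and functions $h_i\in\mathcal F$ such that $h_i(x_{t_i})=\varepsilon$ and $h_i(x_s)=0$ for $s<t_i$. The matrix $A=(h_i(x_{t_j}))_{i,j\le n}$ is triangular. Its singular values $\sigma_1\ge\dots\ge\sigma_n$ therefore have product $\varepsilon^n$.

By Lemma 3, each $S\in\Theta^m$ gives a matrix of rank at most $m$ whose entries are within $\sup P_S$ of those of $A$. The Eckart–Young theorem yields
$$\sum_{j>m}\sigma_j^2\le n^2g_m^2.\tag{2}$$
This also holds for $m=0$, because $h_i(x_1)=0$ implies $|h_i|\le B$.

Taking $m=\lfloor j/2\rfloor$ gives $\sigma_j\le\sqrt2\,(n/j)\sqrt j\,g_{\lfloor j/2\rfloor}$. Since $n^n/n!\le e^n$, we obtain
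$$p_{(n)}\le\sqrt2\,e\Big(\prod_{j=1}^n\sqrt j\,g_{\lfloor j/2\rfloor}\Big)^{1/n}.$$
Carleman's inequality states that $\sum_n(y_1\cdots y_n)^{1/n}\le e\sum_ny_n$ for nonnegative $y_n$. Hence
$$\sum_{t=2}^Tp_t\le\sqrt2\,e^2\sum_{j=1}^{T-1}\sqrt j\,g_{\lfloor j/2\rfloor}\le4e^2\sum_{m=0}^T\sqrt{m+1}\,g_m.$$
Now apply Lemma 4. The first query and the tolerances add at most $2B=2g_0$, and $8e^2+2<62$. ∎

**Remark 3.** For the unit ball of a reproducing kernel Hilbert space, Gram–Schmidt gives orthonormal $h_i$ with $h_i(x_{t_i})=p_{t_i}$. Bessel's inequality then replaces $n^2$ by $n$ in (2), and the same proof gives $R_T=O(\sum_{n\le T}g_n)$. This is essentially the argument of [26], and it explains the familiar pattern for kernels.

### B. Optimizing Lipschitz functions on a metric space

For metric regularities, the traditional algorithm matches the certificate cost without a logarithm. This covers every concave modulus of continuity in every dimension.

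**Proposition 2.** *Let $\mathcal F$ be the class of 1-Lipschitz functions on a compact metric space $(\Theta,\rho)$. The traditional algorithm satisfies $R_T(f)\le11\,C_T(f/8)\le22R_T^*$.*

*Proof.* For $s<t$, we have $f(x_s)-\rho(x_s,x_t)\le F_t(x_t)\le f_*$. Together with Lipschitz continuity, this gives the inequality of [9],
$$\Delta_f(x_s)+\Delta_f(x_t)\le3\rho(x_s,x_t).\tag{3}$$

Fix $S\in\Theta^T$ and put $\varepsilon=\sup(P_S-\Delta_f/8)$. Here $P_S$ is the distance to $S$. Each query with $\Delta_f(x_t)>8\varepsilon$ therefore has a point $y_t\in S$ with $\rho(x_t,y_t)<\Delta_f(x_t)/4$. These points are distinct by (3), and $\Delta_f(y_t)\ge\frac34\Delta_f(x_t)$. Thus
$$R_T(f)\le8T\varepsilon+\tfrac43\sum_{s\in S}\Delta_f(s)\le11\,c(S,f/8).$$
Take the infimum over $S$ and apply Theorem 1(b). ∎

## VII. Cumulative regret in terms of simple regret

We now show that Lemma 3 and Theorem 2 together are sharp. In the class below, a minimum can be hidden among many cheap points. Expensive points locate it quickly, but they reveal almost nothing until many of them have been evaluated.

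Fix $\alpha>0$ and $\beta$ with $0<\beta\le\min(\alpha,1)$ and $\beta\ge\alpha-1/2$. For $k\ge1$, put
$$N_k=2^k,\qquad\delta_k=N_k^{-\beta},\qquad M_k=\lceil\delta_k^{-1/\alpha}\rceil\le N_k.$$
The domain is the disjoint union of two points $o,o'$ and finite sets $H_k,J_k$ for $k\ge1$. The set $H_k$ has $N_k$ points. For each subset $U\subseteq H_k$, the set $J_k$ contains $M_k$ points labeled $U$. Write $U_j$ for the label of $j\in J_k$, and give these points distinct nodes $\tau_j\in[0,1]$. We call the points labeled $\emptyset$ the *keys*.

Let $\eta_k\in(0,1]$ be constants, which are fixed in Lemma 6. The class $\mathcal F_{\alpha,\beta}$ consists of the functions with $f(o)=0$, $f(o')=b$, and
$$f(i)=\delta_k\big(b+2u_k(i)\big)\quad(i\in H_k),$$
$$f(j)=3b+N_k^{-\alpha}\Big(\pi_k(\tau_j)+\eta_k\sum_{i\in U_j}u_k(i)\Big)\quad(j\in J_k).$$
Here $|b|\le1$, $\|u_k\|_1\le1$, and $\pi_k$ is a real polynomial of degree less than $M_k$ with $|\pi_k|\le1$ on $[0,1]$. This is a regularity class.

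**Lemma 5.** *For $\mathcal F_{\alpha,\beta}$, we have $r_n^*=O(n^{-\alpha})$.*

*Proof.* By Lemma 3, it suffices to find $O(n)$ points such that every $h$ in the class that vanishes on them is uniformly $O(n^{-\alpha})$. Include $o'$, which forces $b=0$.

For each $k$ with $N_k\le n$, include $H_k$ and the keys of $J_k$. This takes at most $4n$ points in total and forces $u_k=0$ and $\pi_k=0$.

If $N_k>n$, then $|h|\le2n^{-\alpha}$ on $J_k$. The same holds on $H_k$ if $\delta_k\le n^{-\alpha}$. It remains to treat $H_k$ when $N_k>n$ and $\delta_k>n^{-\alpha}$.

By Bertrand's postulate, there is a prime $q$ between $\max(\sqrt{M_k},\delta_kn^\alpha)$ and four times this number. Put $r=\lceil2\alpha/\beta\rceil$, so that $q^r\ge N_k$. Assign to the points $i\in H_k$ distinct polynomials $\omega_i$ of degree less than $r$ over $\mathbb F_q$. Include the keys of $J_k$. For each $(y,z)\in\mathbb F_q^2$, also include one point labeled $\{i:\omega_i(y)=z\}$.

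The keys force $\pi_k=0$, so $u_k$ sums to zero over each of these labels. Fix $i$ and add the $q$ equations for the pairs $(y,\omega_i(y))$. Distinct polynomials agree at fewer than $r$ points, so $q|u_k(i)|\le r\|u_k\|_1$. Hence $|h(i)|\le2r\delta_k/q\le2rn^{-\alpha}$.

This step uses $O(M_k+\delta_k^2n^{2\alpha})$ points for each such $k$. Both sums over $k$ are geometric:
$$\sum_{k:\,\delta_k>n^{-\alpha}}M_k=O(n),\qquad\sum_{k:\,N_k>n}\delta_k^2n^{2\alpha}=O(n^{2\alpha-2\beta})=O(n).\qquad∎$$

**Lemma 6.** *Suppose also that $\beta\ge\alpha/(1+\alpha)$. The $\eta_k$ can be chosen so that, for all $T,K\ge1$, every randomized algorithm has worst-case expected regret at least*
$$\min\Big\{\frac18\sum_{k=1}^KN_k\delta_k,\ \frac12T\delta_K\Big\}.$$

*Proof.* Draw the $\pi_k$ independently and uniformly from their allowed sets, which are finite-dimensional convex bodies. If $Q\subseteq J_k$ and $|Q|\le M_k$, evaluation at the nodes of $Q$ is a surjective linear map onto $\mathbb R^Q$. The vector $(\pi_k(\tau_j))_{j\in Q}$ thus has a density.

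Translation is continuous in $L^1$. We can therefore choose $\eta_k$ so that, for all such $Q$, any shift of sup norm at most $\eta_k$ changes the law of this vector by at most $2^{-|J_k|}/4$ in total variation.

Consider the random objective with $b=1$ and all $u_k=0$. Its minimum is zero. A query in $H_k$ costs $\delta_k$, and a query in $J_k$ costs at least one. If the expected regret incurred in $H_k\cup J_k$ is at least $N_k\delta_k/8$ for every $k\le K$, we are done.

Otherwise, fix a $k\le K$ for which it is smaller. Some $i\in H_k$ is then queried with probability less than $1/8$. The assumption on $\beta$ gives $N_k\delta_k\le M_k$, so Markov's inequality shows that more than $M_k$ queries fall in $J_k$ with probability less than $1/8$. Let $G$ be the event that $i$ is never queried and at most $M_k$ distinct points of $J_k$ are queried. It has probability at least $3/4$.

Now change $u_k(i)$ to $-1$. This affects only the values at $i$ and on $J_k$. Partition $G$ according to the set $Q$ of queried points of $J_k$. Given the other polynomials and the randomness of the algorithm, each part is determined by the values on $Q$, in the same way for both objectives. Its probability therefore changes by at most $2^{-|J_k|}/4$.

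Thus $G$ has probability at least $1/2$ for the new objective. On $G$, all queried values are nonnegative, whereas $f(i)=-\delta_k$. The expected regret is at least $T\delta_k/2\ge T\delta_K/2$. ∎

**Theorem 3.** *If a regularity class has $r_n^*=O(n^{-\alpha})$, then $R_T^*=O(\Phi_\alpha(T))$. For $\alpha\ge1$, the traditional algorithm attains this bound. For every $\alpha>0$, there is such a class on which all randomized algorithms have worst-case expected regret $\Omega(\Phi_\alpha(T))$.*

*Proof.* By Lemma 3, $g_n=O(n^{-\alpha})$. For $\alpha\le1$, use $R_T^*\le nB+2Tg_n$ with $n=\lceil T^{1/(1+\alpha)}\rceil$. For $\alpha\ge1$, use Theorem 2.

When $\alpha>3/2$, the lower bound comes from the first query. Otherwise, take $\mathcal F_{\alpha,\beta}$ with $\beta=\max\{\alpha/(1+\alpha),\,\alpha-1/2\}$, so that Lemmas 5 and 6 both apply. If $\alpha<3/2$, the choice $K=\lfloor\log T\rfloor$ gives $\Omega(T^{1-\beta})=\Omega(\Phi_\alpha(T))$. If $\alpha=3/2$, then $N_k\delta_k=1$, and $K=\lfloor\frac12\log T\rfloor$ gives $\Omega(\log T)$. ∎

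**Remark 4.** The traditional algorithm cannot replace Algorithm 1 in Result 1. Take $\alpha=1/2$ and any small $\beta>0$. Start at $o'$ on the objective with $b=1$ and all other parameters zero. The lower bounding function is $-\delta_k$ at unvisited points of $H_k$ and nonnegative elsewhere. The algorithm thus exhausts $H_1,H_2,\dots$ in turn and incurs regret $\Theta(T^{1-\beta})$. By Theorems 1 and 3, Algorithm 1 incurs $O(T^{2/3})$.

## VIII. Extensions

### A. Multivariate functions with bounded mixed derivatives

Let $\mathcal W_d$ consist of the functions on $[0,1]^d$ with the following property. For every axis-parallel box of dimension $m\in\{1,\dots,d\}$, the alternating sum of $f$ over its vertices is at most its $m$-dimensional volume in absolute value. For smooth functions, and for finite sums of products of continuous piecewise linear functions of one variable, this means that $|\partial_{i_1}\cdots\partial_{i_m}f|\le1$ almost everywhere for distinct indices. The class $\mathcal W_1$ is the Lipschitz class, whose regret is bounded [9].

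Smolyak's construction [31] gives $g_n=O(n^{-1}\log^{2d-2}n)$. To recall why, let $A_j$ round the argument of a univariate function down to a multiple of $2^{-j}$, and put $A_{-1}=0$. In the expansion $f=\sum_{\mathbf j}\bigotimes_i(A_{j_i}-A_{j_i-1})f$, each term with $\mathbf j\ne0$ is bounded by $2^{-|\mathbf j|_1}$. The terms with $|\mathbf j|_1\le k$ use $O(k^{d-1}2^k)$ points, and the others sum to $O(k^{d-1}2^{-k})$.

Hence $\sum_{n\le T}r_n^*=O(\log^{2d-1}T)$, but Lemma 3 bounds $R_T^*$ only by $\sqrt T$ times logarithms. In the plane we can do much better, because Theorem 1 lets us design the queries for a known objective.

**Lemma 7.** *For $\mathcal W_2$, we have $C_n=O(\log^3(2n))$.*

*Proof.* Fix $f\in\mathcal W_2$ and put $\varepsilon_k=(k+1)2^{1-k}$. Note that $\Delta_f\le2=\varepsilon_0$. For each $k\ge1$, we construct a set $S^{(k)}$ that controls the region $X_k=\{\Delta_f\le\varepsilon_{k-1}\}$.

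For $0\le j\le k$, partition the square into dyadic rectangles of size $2^{-j}\times2^{j-k}$, said to be of type $j$. In each rectangle $V$ that meets $X_k$, choose a point $(a_V,b_V)\in V\cap X_k$ and include it in $S^{(k)}$. Whenever two such rectangles $V,V'$ of types $j,j+1$ intersect, also include $(a_V,b_{V'})$. A rectangle meets two rectangles of the next type, so $|S^{(k)}|\le4k2^k$.

The additional points are cheap. Indeed, $|a_V-a_{V'}|\,|b_V-b_{V'}|\le2^{1-k}$ and $\Delta_f(a_{V'},b_V)\ge0$, so
$$\Delta_f(a_V,b_{V'})\le\Delta_f(a_V,b_V)+\Delta_f(a_{V'},b_{V'})+2^{1-k}\le3\varepsilon_{k-1}.$$
The gaps on $S^{(k)}$ therefore sum to at most $48k^2$.

Let $h\in\mathcal W_2$ vanish on $S^{(k)}$, and let $(x,y)\in X_k$. Write $(a_j,b_j)$ for the point chosen in the rectangle of type $j$ that contains $(x,y)$. Since $h(a_j,b_{j+1})=h(a_{j+1},b_{j+1})=0$,
$$|h(a_{j+1},y)-h(a_j,y)|\le|a_{j+1}-a_j|\,|y-b_{j+1}|\le2^{1-k}.$$
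Also $|h(a_0,y)|\le|y-b_0|\le2^{-k}$ and $|h(x,y)-h(a_k,y)|\le2^{-k}$. Adding these bounds shows that $P_{S^{(k)}}\le\varepsilon_k$ on $X_k$.

We may assume $n\ge16$. Let $K$ be the largest integer with $8K2^K\le n$. Form $S$ from $S^{(1)},\dots,S^{(K)}$, and pad it with copies of a minimizer. Given a point, let $k\le K$ be the largest index such that $X_k$ contains it. Then $P_S\le\varepsilon_k$ at this point, and $\Delta_f>\varepsilon_k$ there unless $k=K$. Thus $\sup(P_S-\Delta_f)\le\varepsilon_K$, and
$$c(S,f)\le48K^3+n\varepsilon_K=O(\log^3n).\qquad∎$$

For $d\ge3$, we construct many cheap regions, each of which can hide an unusually deep minimum without affecting the others. Fix an integer $L\ge1$, and put
$$D=2^L,\qquad q=54(3D)^{2L}.$$
Divide the unit square into *cells* of side $q^{-2}$. A *tile* is a column of cells, a row of cells, or one of the $q^2$ square blocks of the grid of side $1/q$. There are $3q^2$ tiles. Each tile contains $q^2$ cells, each cell lies in three tiles, and two tiles share at most $q$ cells.

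Call a cell *central* if it lies in the central ninth of its block. For a set of cells, paths and cycles refer to its incidence graph with the tiles. Their length is the number of cells they pass through.

**Lemma 8.** *There is a set $Z$ of central cells with $Dq^2/54\le|Z|\le Dq^2$ such that each tile contains at most $D$ of them and there is no cycle of length at most $2L+1$.*

*Proof.* Take a maximal set with the last two properties. Counting by columns gives $|Z|\le Dq^2$.

By maximality, each of the $q^4/9$ central cells either lies in a tile containing $D$ members of $Z$, or has two tiles joined by a path of length at most $2L$. There are at most $3|Z|/D$ tiles of the first kind. At most $(3D)^{2L}$ tiles lie within distance $2L$ of a given tile. Hence
$$\frac{q^4}9\le\frac{3|Z|}D\,q^2+3q^2(3D)^{2L}q=\frac{3|Z|q^2}D+\frac{q^4}{18}.\qquad∎$$

For an interval $I$, let $\psi_I$ be the trapezoid that equals one on the middle third of $I$, vanishes outside $I$, and has slopes $\pm3/|I|$. For a square $Q=I\times J$, put $\chi_Q=\psi_I(x_1)\psi_J(x_2)$.

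**Lemma 9.** *There are disjoint squares $Q_z$, $z\in Z$, of side $\rho=1/(9Dq^2)$, and functions $\phi_z$ with the following properties. The function $\phi_z$ equals one on $Q_z$ and zero on every other $Q_{z'}$. Moreover, $\phi_z$, $\partial_1\phi_z$, $\partial_2\phi_z$ and $\partial_1\partial_2\phi_z$ are bounded by $15q^2$.*

*Proof.* Divide the middle third of the base of each column into $D$ equal intervals. Assign distinct intervals $I_z$ to the members of $Z$ in that column. Let $Q_z$ be the square over the middle third of $I_z$ that is vertically centered in the cell $z$.

For a column $v=I\times[0,1]$, put $\chi_v=\psi_I(x_1)$, and define $\chi_v$ similarly for rows. For blocks, $\chi_v$ is already defined. On $Q_z$, the function $\chi_v$ equals one if $z\subset v$ and zero otherwise.

Fix $z$ and one of its tiles $v_0$. Measure distances from $v_0$ using only the cells of $Z\setminus\{z\}$. Put $u(v)=(-1/2)^s$ if $v$ is at distance $s\le L$, and $u(v)=0$ otherwise. Let $\bar u(z')$ be the sum of $u$ over the three tiles of $z'$. The other two tiles of $z$ are at distance greater than $2L$, so $\bar u(z)=1$.

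Let $z'\ne z$, and let $s$ be the distance of its nearest tile. If $s>L$, then $\bar u(z')=0$. If $s\le L$, its other two tiles are at distance exactly $s+1$, since two tiles at distance $s$ would create a cycle of length at most $2s+1$. Thus $\bar u(z')=0$ for $s<L$, and $|\bar u(z')|=1/D$ for $s=L$. Define
$$\phi_z=\sum_vu(v)\chi_v-\sum_{z'\ne z}\bar u(z')\,\psi_{I_{z'}}(x_1).$$
This function has the required values on the squares.

Tiles of the same shape have disjoint interiors, as do the intervals $I_{z'}$. The slopes $9Dq^2$ in the second sum are multiplied by coefficients of size at most $1/D$. Therefore $|\phi_z|\le4$, the first derivatives are at most $3q^2+3q+9q^2$, and the mixed derivative is at most $9q^2$. ∎

**Theorem 4.** *On $\mathcal W_2$, Algorithm 1 has regret $O(\log^4T)$. On $\mathcal W_d$ with $d\ge3$, every randomized algorithm has worst-case expected regret $\Omega\big(2^{\sqrt{\log T}/4}\big)$.*

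*Proof.* The first claim follows from Lemma 7 and Theorem 1.

For the second, let $T$ be large and put $L=\lfloor\sqrt{\log T}/4\rfloor-2$. Since $\log q\le2(L+2)^2$, we have $T\ge q^8\ge|Z|$. Divide the third coordinate axis into $m=\lceil4T/|Z|\rceil\le5T/|Z|$ equal intervals $Y_1,\dots,Y_m$. Put $\kappa=\rho^2/18$ and $\delta=1/(90q^2m)$, and define
$$f_0=\kappa\Big(1-\sum_{z\in Z}\chi_{Q_z}(x_1,x_2)\Big),\qquad h_{z,s}=\delta\,\phi_z(x_1,x_2)\,\psi_{Y_s}(x_3).$$
Both functions belong to $\frac12\mathcal W_d$, so $f_0-h_{z,s}\in\mathcal W_d$. The minimum of $f_0$ is zero, and that of $f_0-h_{z,s}$ is at most $-\delta$.

Suppose an algorithm has expected regret at most $\kappa m/4$ on $f_0$. Run it on $f_0$, and choose $(z,s)$ uniformly and independently. A query lying over one of the squares has $h_{z,s}\ne0$ with probability at most $1/(m|Z|)$. Any other query costs $\kappa$ and has $h_{z,s}\ne0$ with probability at most $1/m$. The expected number of queries of the second kind is at most $m/4$.

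So, with probability at least $1-T/(m|Z|)-1/4\ge1/2$, the function $h_{z,s}$ vanishes at all $T$ queries. In that case the run on $f_0-h_{z,s}$ is identical, and its regret is at least $T\delta$.

Every algorithm therefore has worst-case expected regret at least $\min\{\kappa m/4,\ T\delta/2\}$. Finally,
$$\frac{\kappa m}4\ge\frac{T}{1458D^3q^6}\ge\frac{q^2}{1458D^3}\ge D,\qquad\frac{T\delta}2\ge\frac{|Z|}{900q^2}\ge\frac D{48600},$$
and $D\ge2^{\sqrt{\log T}/4}/8$. ∎

### B. Observations with bounded noise

Suppose each evaluation carries an arbitrary error of absolute value at most a known $\xi$. The minimax regret now includes the worst case over these errors. Let $\bar h_S$ denote the average of $h$ over the entries of $S$, and redefine
$$P_S(x)=\sup\{h(x)-\bar h_S:\ h\in\mathcal F,\ |h|\le\xi\text{ on }S\}.$$
In Step 1 of Algorithm 1, choose $f_k$ within $\xi$ of all observations.

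**Theorem 5.** *With these changes, parts (a) and (b) of Theorem 1 hold with the same constants for every $\xi\ge0$.*

*Proof.* Lemma 1(b) is unchanged. Lemma 1(c) holds with $h$ ranging over the members of $\mathcal F$ bounded by $\xi$ on $S$, because
$$\sum_i\Delta_{f-h}(s_i)=\sum_i\Delta_f(s_i)+n\sup_x\big(h(x)-\bar h_S-\Delta_f(x)\big).$$
For such $h$, the exact values of $f/2$ on $S$ are admissible observations of $(f-h)/2$. The lower bound follows as before.

For the upper bound, $(f-f_{k+1})/2$ belongs to $\mathcal F$ and is bounded by $\xi$ on $S_k$. Hence (1) holds after a constant is added to $f_{k+1}$. Constants do not affect gaps, so the rest of the proof is unchanged. ∎

### C. Unknown regularity

Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_m$ be regularity classes, with associated quantities $B_j$, $P_S^{(j)}$ and $c^{(j)}$. The evaluations are exact, but the algorithm does not know which class contains $f$. Fix a horizon $T$.

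**Definition 3.** Targets $W_1\le\dots\le W_m$ are *certifiable* if $B_j\le2W_j$ for all $j$ and the following holds. For every $i$, every $f\in\mathcal F_i$ and every $n\le T$, a single $S\in\Theta^n$ satisfies $c^{(j)}(S,f)\le2W_j$ for all $j\ge i$.

**Theorem 6.** *If a deterministic algorithm has regret at most $W_j$ on $\mathcal F_j$ for every $j$, then the targets are certifiable. Conversely, if they are certifiable, one deterministic algorithm has regret at most $254\,jW_j\log(2T)$ on $\mathcal F_j$ for every $j$.*

*Proof.* For the first claim, follow the proof of Theorem 1(b). The tuple obtained by running the algorithm on $f/2$ does not depend on $j$.

For the converse, proceed in stages $i=1,2,\dots$. Stage $i$ starts Algorithm 1 afresh for $\mathcal F_i$, taking as $S_k$ the tuple that Definition 3 provides for $\lambda f_k$. The stage ends as soon as no member of $\mathcal F_i$ fits its evaluations. If $f\in\mathcal F_j$, only stages $i\le j$ occur.

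The last query of stage $i$ within the horizon costs at most $B_j\le2W_j$. Suppose the stage has $t\ge1$ other queries. They are fitted by some $\tilde f\in\mathcal F_i$, so they also form the beginning of a run on $\tilde f$. In Lemma 2 for that run, $c_k\le2W_i$, and hence $E_k\le20W_i$ by induction. Their regret with respect to $\tilde f$ is thus at most $232W_i\log(2T)$.

Their regret with respect to $f$ exceeds this regret by $t(\tilde f_*-f_*)$. Let $k$ be the last phase completed within these $t$ queries, so that $t<2^{k+2}$. Lemma 1 for $\mathcal F_j$ and Lemma 2(a) give
$$\tilde f-f\le2P^{(j)}_{S_k}\le2\lambda\Delta_{f_k}+4W_j2^{-k}\le\Delta_{\tilde f}+5W_j2^{-k}.$$
Thus $f_*\ge\tilde f_*-5W_j2^{-k}$, and $t(\tilde f_*-f_*)\le20W_j$. Each stage costs at most $232W_i\log(2T)+22W_j$. Sum over $i\le j$. ∎

## IX. Limitations

1. The results concern evaluations, not computation. Step 2 of Algorithm 1 may be expensive for a general class.
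2. The characterizations concern deterministic algorithms with exact or boundedly perturbed evaluations. The lower bounds of Theorems 3 and 4 also cover randomized algorithms, but we do not characterize their minimax regret or treat stochastic noise.
3. The condition of [3] that constrains $f$ only relative to its extrema need not define a convex class, and is not covered.
4. Symmetry cannot simply be dropped. On $\{0,\dots,m\}$, let $f(0)=0$ and $f(i)=1-(1+1/m)w_i$, where $w$ is a probability vector. One query at a largest $w_i$ certifies a minimizer at cost at most one. Yet the unit vectors $w$ force every deterministic algorithm to incur regret at least $\min\{m-1,T/m\}$.
5. For $\mathcal W_d$ with $d\ge3$, the exact order remains open. It lies between $2^{\sqrt{\log T}/4}$ and $\sqrt T$ times logarithms.

## X. Conclusion

For every convex symmetric regularity, the deterministic minimax cumulative regret is determined by certificate costs up to a logarithmic factor, which is necessary in general. One algorithm attains this bound for all classes. Unlike simple regret, cumulative regret is not determined by the rate of uniform approximation. We found the largest discrepancy possible at every polynomial rate, and showed that the two notions already separate for bounded mixed derivatives in three variables.
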